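# A Dichotomy for First-to-Deliver Incentives in Two-Hop DTNs with Arbitrary Mobility and Costs Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chahin, Sidi, El-Azouzi, De Pellegrini and Walrand proposed to steer a Delay Tolerant Network (DTN) by rewarding the first relay that delivers a message. Their analysis assumes homogeneous mobility. We determine how far this assumption can be removed under two-hop routing, when energy costs are private and independent, with a distribution $F$ that has bounded density and support bounded away from zero. The answer depends only on whether
$$\sqrt{x}\,\bigl(1+\sqrt{1-F(x)}\bigr)$$
is nondecreasing. If it is, every network has a unique equilibrium, whatever its mobility and rewards, and a distributed payoff-based rule converges to it almost surely.

If it is not, one scheduled relay added to a large homogeneous network creates at least three equilibria, for suitable class-dependent rewards. With many sources and a common reward, approximating an equilibrium to some constant accuracy is then PPAD-hard. Both failures occur for every such distribution supported in $[a,b]$ with $b<4a$, and the constant $4$ is optimal. We also prove that the logit algorithm of Chahin et al., with zero payoff for silence, converges under a temperature bound independent of rewards, mobility and the number of relays.

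## I. Introduction

In a DTN, messages travel in the memory of mobile devices until a contact with the destination occurs. Listening for contacts drains the battery, so the owners of these devices need a reason to take part. The mechanism of [1] pays the first relay to deliver and lets each relay decide whether to be active. The operator chooses the reward so that the equilibrium meets a performance target.

This design needs the reward to determine the equilibrium, and it needs the relays to be able to find that equilibrium. For homogeneous mobility, [1, Sec. V] obtains a unique common activation threshold under private costs. For known costs, [1, Theorems 1 and 2] give convergence of logit learning when $\beta<1/(n_sr)$, where $\beta$ is the temperature parameter, $n_s$ the number of sources and $r$ the reward. Inhomogeneous mobility is left open there. In practice, however, pedestrians and buses serve the same source, and different sources are served by different relays.

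*Contribution of the paper:* We call a cost distribution *regular* if it has bounded density and support bounded away from zero. For two-hop routing and independent costs with a regular distribution, we show that one condition, called Condition H below, marks the exact limit of the mechanism.

1. Under Condition H, the equilibrium is unique for every mobility pattern, including correlated ones (Theorem 1). Relays can learn it from their own rewards (Theorem 4). With a common reward and an efficiently computable distribution, an $\varepsilon$-equilibrium can be found in time polynomial in the network size and $1/\varepsilon$ (Theorem 5).
2. If Condition H fails, uniqueness fails already with one source, independent delivery times and two classes of relays, one of which has a single member (Theorem 2).
3. If Condition H fails, finding an $\varepsilon$-equilibrium with many sources and a common reward is PPAD-hard for some constant $\varepsilon>0$ (Theorem 3). This lower bound applies even to a central operator who knows the whole network.

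The same analysis covers the logit algorithm of [1] with known activation costs $c_i$ and zero payoff for silence. It converges whenever $\beta c_i\le 9/2-\ln 8\approx2.42$ for all $i$. By comparison, when the reward is tuned for $\Psi$ active relays, the bound of [1] requires $\beta c<1/\Psi$.

**Background on entry games, learning and complexity:**

*Incentives and entry.* El-Azouzi et al. [2] study first-to-deliver rewards under heterogeneous mobility. There the source offers each relay enough to participate, and the question is the expected payment. Tan and Yilankaya [3] relate uniqueness in auctions with participation costs to concavity of the type distribution. The work closest to Theorem 1 is that of Espín-Sánchez, Parra and Wang [4], who give sufficient conditions for uniqueness in entry games with private information and heterogeneous firms. Our rankings are the preference lists of Fish, Gonczarowski and Hart [5], who study the existence of deterministic stable menus. We know of no earlier necessary and sufficient condition for uniqueness over all rankings.

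*Learning.* The update of [1] is the payoff-based procedure of Cominetti, Melo and Sorin [6], whose guarantees depend on the scale of the payoffs. So does the sharp spectral bound of Wang [7] for affine logit systems. Our bound involves only the costs. For regular distributions we use the normalized update of Leslie and Collins [8].

*Complexity.* A uniqueness threshold that is also a computational threshold is familiar from the hard-core model [9], [10]. We reduce from Pure-Circuit [11], using inhibitory gates in the style of threshold games [12]. Amplifying chains of players also appear in the complexity thresholds of Hajiaghayi and Mahdavi [13] for Cournot competition.

Section II gives the model. Section III proves uniqueness and Section IV the lower bounds. Section V treats learning and computation, and Section VI evaluates the condition on examples. Sections VII and VIII discuss limitations and conclude.

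## II. Network model

### A. Mobility and reward mechanism

There are $N$ relays and $n_s$ sources. In each round every source issues a message with lifetime $\tau$. Under two-hop routing, the time at which a relay would deliver a message does not depend on which other relays are active. Each message therefore has a *ranking* $\omega$: the list, possibly empty, of relays that would deliver it on time, fastest first. Ties are broken independently of activation. The first active relay of the list, say $i$, receives $r_i>0$.

The *weight* $m_\omega$ is the expected number of messages per round with ranking $\omega$. Rankings are independent of costs and of activation decisions, and are otherwise arbitrary. Any nonnegative weights can be realized, by padding with the empty ranking so that they sum to an integer $n_s$. We discard relays that occur in no ranking of positive weight. *Private traffic* of a relay means weight on the ranking that contains this relay alone.

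### B. Network game

Relay $i$ privately knows its activation cost, written $g_i\tau$ in [1]. Costs are independent, with distribution functions $F_i$, and we write $Q_i=1-F_i$. An active relay earns its rewards minus its cost. A silent relay earns zero.

Suppose that each relay $j$ is active when its cost is at most a threshold $x_j\ge0$. Put
$$\Pi_i^\omega(x)=\prod_{j\text{ before }i\text{ in }\omega}Q_j(x_j)$$
if $i$ occurs in $\omega$, and $\Pi_i^\omega(x)=0$ otherwise. The expected reward of relay $i$ when active is
$$R_i(x)=\rho_iP_i(x),\qquad \rho_i=n_sr_i,\qquad P_i(x)=\sum_\omega \frac{m_\omega}{n_s}\,\Pi_i^\omega(x).$$

**Definition 1.** An *equilibrium* is a solution of $x=R(x)$. An *$\varepsilon$-equilibrium* satisfies $|x_i-R_i(x)|\le\varepsilon$ for all $i$.

For continuous cost distributions, best responses are threshold rules up to null sets, so the equilibria are exactly the Bayesian Nash equilibria. One exists by Brouwer's theorem. In an $\varepsilon$-equilibrium no relay, whatever its cost, gains more than $\varepsilon$ by deviating.

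More generally, $F_i$ may be any *response curve*, that is, a nondecreasing Lipschitz map from $[0,\infty)$ to $[0,1]$. Besides regular distributions, we use the *logit curve* of a relay with known cost $c_i\ge0$:
$$F_i(x)=\frac{1}{1+e^{-\beta(x-c_i)}}.$$

For a fixed $F$, the problem $\mathrm{EQ}(F)$ asks for an $\varepsilon$-equilibrium when $F_i=F$ and $r_i=1$ for all $i$. The input lists the rankings with their rational weights and gives $n_s$ in unary.

### C. The condition on the energy cost

For a response curve $F$, write $Q=1-F$ and $h(x)=xQ(x)$.

**Condition H:** $\Phi(x)=\sqrt x+\sqrt{h(x)}$ is nondecreasing on $[0,\infty)$.

**Proposition 1.** *(i) Under Condition H, $|\sqrt{h(x)}-\sqrt{h(x')}|\le|\sqrt x-\sqrt{x'}|$ for all $x,x'\ge0$.*

*(ii) Condition H fails if and only if there is a point $y>0$ of differentiability of $h$ with*
$$q:=Q(y)>0,\qquad h'(y)=-\gamma\sqrt q,\qquad \gamma>1.\tag{1}$$

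**Proof:** The function $\sqrt x-\sqrt{h(x)}=\sqrt x(1-\sqrt{Q(x)})$ is always nondecreasing. Together with Condition H, this gives (i).

The continuous function $\Phi$ is locally Lipschitz on the interval $\{x>0:Q(x)>0\}$ and equals $\sqrt x$ to its right. On that interval its derivative, where it exists, is $(1+h'/\sqrt Q)/(2\sqrt x)$. This gives (ii). ∎

## III. Dispersed energy cost: a unique equilibrium

We compare two threshold profiles by following the difference of the square roots of $\Pi^\omega$ along each ranking, as in the Hellinger distance.

Fix $0<a\le M$ and $x,x^*\in[a,M]^N$. Write $p_i=F_i(x_i)$ and $p_i^*=F_i(x_i^*)$, and define
$$\kappa_i=1-\sqrt{(1-p_i)(1-p_i^*)},\qquad 
\psi_i=p_i-\kappa_i\sqrt{\frac{x_i^*}{x_i}},\qquad 
\psi_i^*=p_i^*-\kappa_i\sqrt{\frac{x_i}{x_i^*}}.$$

**Proposition 2.** *Suppose every $F_i$ satisfies Condition H. Then for each $i$*
$$\psi_i\,(x_i-x_i^*)\ge0,\qquad \psi_i^*\,(x_i^*-x_i)\ge0,\qquad \psi_ix_i+\psi_i^*x_i^*\ge0.\tag{2}$$
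*Moreover,*
$$\sum_i\bigl(\psi_iP_i(x)+\psi_i^*P_i(x^*)\bigr)\le-\frac1{64}\sqrt{\frac aM}\,\max_i|P_i(x)-P_i(x^*)|^4.\tag{3}$$

**Proof:** Drop the relay index and set $u=\sqrt x$ and $v=\sqrt{h(x)}$, with $u^*,v^*$ defined likewise. Then $px=u^2-v^2$ and $\kappa uu^*=uu^*-vv^*$. Hence
$$\psi x=u(u-u^*)-v(v-v^*),\qquad \psi x+\psi^*x^*=(u-u^*)^2-(v-v^*)^2.\tag{4}$$
We have $0\le v\le u$, and $|v-v^*|\le|u-u^*|$ by Proposition 1. This proves the first and third inequalities in (2). The second follows by symmetry.

Now fix a ranking and number its relays $1,\dots,k$ in order. For $1\le j\le k+1$ let
$$A_j=\prod_{l<j}\sqrt{1-p_l},\qquad A_j^*=\prod_{l<j}\sqrt{1-p_l^*},\qquad \Delta_j=A_j-A_j^*.$$
Thus $\Delta_1=0$. For $j\le k$ we have $A_j^2=\Pi_j^\omega(x)$, and we put
$$\theta_j=(x_j^*/x_j)^{1/4},\qquad e_j=\theta_jA_j-A_j^*/\theta_j.$$
Omitting the index $j$ on the right,
$$\Delta_j^2-\Delta_{j+1}^2=pA^2+p^*A^{*2}-2\kappa AA^*.$$
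Direct expansion shows that this quantity has two further expressions:
$$\Delta_j^2-\Delta_{j+1}^2=\psi A^2+\psi^*A^{*2}+\kappa e^2,\tag{5}$$
$$\Delta_j^2-\Delta_{j+1}^2=\frac{AA^*}{\sqrt{xx^*}}(\psi x+\psi^*x^*)+e\Bigl(\frac{pA}{\theta}-p^*A^*\theta\Bigr).\tag{6}$$
Let $D=\sum_j\kappa_je_j^2$. Summing (5) over $j$ gives
$$\sum_j(\psi_jA_j^2+\psi_j^*A_j^{*2})=-\Delta_{k+1}^2-D\le-D.\tag{7}$$

Next we bound $D$ from below. Set $\Lambda=(M/a)^{1/4}$, so that $\theta^{\pm1}\le\Lambda$. Since $p+p^*\le2\kappa$, the Cauchy–Schwarz inequality gives
$$\Bigl|\frac{pA}\theta-p^*A^*\theta\Bigr|\le\Lambda\sqrt{2\kappa}\,\sqrt{pA^2+p^*A^{*2}}.$$
The first term on the right of (6) is nonnegative by (2). The sum $\sum_jp_jA_j^2$ is the probability that some listed relay is active, so it is at most $1$. The same holds for the starred sum. Summing (6) over $j<i$ and applying Cauchy–Schwarz again, we get
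$$\Delta_i^2\le\sqrt2\,\Lambda\sum_j\sqrt{\kappa_j}\,|e_j|\sqrt{p_jA_j^2+p_j^*A_j^{*2}}\le2\Lambda\sqrt D.$$
As $|A_i^2-A_i^{*2}|\le2|\Delta_i|$, it follows that
$$|\Pi_i^\omega(x)-\Pi_i^\omega(x^*)|^4\le64\Lambda^2D.$$
This also holds for relays outside the ranking. Insert it in (7), average over rankings and apply Jensen's inequality to obtain (3). ∎

The next statement gives uniqueness. It also supplies the Lyapunov function used in Section V.

**Theorem 1.** *Suppose every $F_i$ satisfies Condition H, and that the curves are all regular or all logit. Then the equilibrium $x^*$ is unique. Moreover, for $M\ge\max_i\rho_i$ there are Lipschitz functions $f_i$ on $[0,M]$ with $f_i(s)(s-x_i^*)\ge4(s-x_i^*)^4$ and*
$$\sum_if_i(x_i)\bigl(R_i(x)-x_i\bigr)\le-\|x-x^*\|_4^4\qquad\text{for all }x\in[0,M]^N.\tag{8}$$

**Proof:** Let $x^*$ be any equilibrium. All equilibria lie in $[0,M]^N$ and make the left side of (8) vanish, so (8) implies uniqueness.

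*Regular curves.* Choose $a\in(0,M]$ with $F_i(a)=0$ for all $i$, and write $\bar s=\max(s,a)$. Then $P(\bar x)=P(x)$ for every $x$. Form $\psi_i$ and $\psi_i^*$ from the pair $(\bar x,\bar x^*)$.

If $x_i<a$, then $\bar x_i\le\bar x_i^*$, so $\psi_i\le0$ by (4). Hence $\psi_ix_i\ge\psi_i\bar x_i$ in all cases, and likewise $\psi_i^*x_i^*\ge\psi_i^*\bar x_i^*$. By (2), $\psi_ix_i+\psi_i^*x_i^*\ge0$. Using $x_i^*=\rho_iP_i(x^*)$ and then (3), we find
$$\sum_i\frac{\psi_i}{\rho_i}\bigl(R_i(x)-x_i\bigr)\le\sum_i\bigl(\psi_iP_i(x)+\psi_i^*P_i(x^*)\bigr)\le-\frac1C\|R(x)-x^*\|_4^4,$$
where $C=64NM^4\sqrt{M/a}$. By convexity of the fourth power,
$$4(x_i-x_i^*)^3\bigl(R_i(x)-x_i\bigr)\le(R_i(x)-x_i^*)^4-(x_i-x_i^*)^4.$$
With $x^*$ fixed, $\psi_i$ depends only on $x_i$, and it is Lipschitz by (4). So (8) holds with
$$f_i(x_i)=C\psi_i/\rho_i+4(x_i-x_i^*)^3.\tag{9}$$
The required sign of $f_i$ follows from (4).

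*Logit curves.* Since every $F_j(M)<1$, there is $a>0$ with $R_i\ge2a$ on $[0,M]^N$ for all $i$. In particular $x_i^*\ge2a$. Define $f_i$ by (9), with $\psi_i$ again formed from $(\bar x,\bar x^*)$. The computation above proves (8) on $[a,M]^N$.

Both sides of (8) are Lipschitz in $x$. On $[0,M]^N$ the inequality therefore fails by at most $C'\sum_i(a-x_i)_+$ for some $C'$. Subtract $(C'/a)(a-s)_+$ from $f_i(s)$. This restores (8), because $R_i(x)-x_i\ge a$ when $x_i\le a$. It preserves the sign property, because $a<x_i^*$. ∎

**Remark 1.** Under the hypotheses of Theorem 1 the operator can impose any positive threshold profile $x$ with all $P_i(x)>0$. The rewards $r_i=x_i/(n_sP_i(x))$ make it the only equilibrium.

## IV. Concentrated energy cost: lower bounds

In this section $F$ violates Condition H, and $y,q,\gamma$ are as in (1).

The constructions rest on one effect. With unit reward, a relay that is reached by traffic $x$ leaves traffic $h(x)$ to the relays behind it. Near $y$, when less traffic reaches it, it withdraws so strongly that more traffic gets past. Other relays can profit from this by being ranked sometimes before it and sometimes after it. When $\gamma>1$, this profit outweighs their competition with each other.

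### A. Multiple equilibria

A *ferry*, in the terminology of [14], is a scheduled relay. Here it delivers at a deterministic time whenever it is active.

**Theorem 2.** *Let $F$ be a response curve violating Condition H, and let $F_0$ be regular. Let $G$ be a continuous distribution function of a positive delivery time, with $G(\tau)>0$. Consider one source, one ferry with curve $F$, and $n$ ordinary relays with curve $F_0$ and independent delivery times of law $G$.*

*There are a ferry time, a ferry reward and an ordinary reward such that, for all large $n$, the network has at least three equilibria. In each of them all ordinary relays use the same threshold.*

One may take $F_0=F$ when $F$ is regular, and $G$ may be the Poisson two-hop law used in [1].

**Proof:** Let $a=\max\{x:F_0(x)=0\}>0$. Choose $\lambda,\mu>0$ with $\lambda+\mu=G(\tau)$ and $\lambda=\mu\sqrt q$. Let the ferry deliver at a time $t_0$ with $G(t_0)=\lambda$, and give it reward $y$.

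Suppose each ordinary relay is active with probability $p$. The ferry's threshold is then $y(1-\lambda p)^n$, and an active ordinary relay wins with probability
$$W_n(p)=\int_0^\lambda(1-pt)^{n-1}dt+Q\bigl(y(1-\lambda p)^n\bigr)\int_\lambda^{\lambda+\mu}(1-pt)^{n-1}dt.$$
With ordinary reward $r$, every zero of $\Gamma_n(p)=F_0(rW_n(p))-p$ gives an equilibrium.

For fixed $z\ge0$, the value $W_n(z/n)$ converges to
$$W(z)=\int_0^\lambda e^{-zt}dt+\frac{h(ye^{-\lambda z})}{y}\int_0^\mu e^{-zt}dt,$$
and $W_n(0)=W(0)$. By (1),
$$W'(0)=-\frac{\lambda^2}2+\gamma\sqrt q\,\lambda\mu-\frac{q\mu^2}2=(\gamma-1)\lambda^2>0.$$
We can therefore choose $z_1>0$ and $r$ with $rW(0)<a<rW(z_1)$.

Then $\Gamma_n(p)=-p$ near $p=0$. Next, $\Gamma_n(z_1/n)$ tends to $F_0(rW(z_1))>0$. Finally, $\Gamma_n(1)\le0$. For large $n$, the function $\Gamma_n$ thus has a zero at $0$, one in $(0,z_1/n)$ and one in $(z_1/n,1]$. ∎

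**Remark 2.** With several sources, a common reward suffices. Take $G(\tau)<a/y$, set all rewards to $1$, and give the traffic above total weight $y$. Give each ordinary relay private traffic $w$, chosen so that $w+yW(0)<a<w+yW(z_1)$. This $w$ is positive because $W\le G(\tau)$. The proof then applies with $w+yW_n$ in place of $rW_n$.

### B. Hardness of approximate equilibria

An instance of Pure-Circuit is a circuit, possibly with cycles, in which each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to these rules:

- A NOT gate with input $0$ or $1$ outputs the opposite bit.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is a bit. If the input is a bit, both outputs equal it.

Finding a solution is PPAD-complete, even if every node has total degree at most $3$ in the graph with arcs from gate inputs to gate outputs [11, Corollary 2.3].

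**Theorem 3.** *If $F$ is regular and violates Condition H, there is a constant $\varepsilon>0$, depending only on $F$, for which $\mathrm{EQ}(F)$ is PPAD-hard.*

We first build the components. Let $K$ be a Lipschitz constant of $F$, and let $a=\max\{x:F(x)=0\}$. Fix an integer $L$ with $\gamma^L\ge6$, and a number $\ell>0$ with
$$\ell\le qy,\qquad 3\sqrt{\ell y}\le a/2,\qquad 3K\ell\le1.$$
Let $\delta>0$ be small and put $n=\lceil1/F(a+\delta^2)\rceil$. The estimates $O(\cdot)$ and $o(\cdot)$ below refer to $\delta\to0$. They are uniform in $n$, in the circuit and in the approximate equilibrium.

A *crowd* is a set of $n$ relays. Its *activity* $z$ is the sum of $p_i=F(x_i)$ over its members. A *passage* of rate $\lambda$ through a crowd lists each member independently with probability $\lambda$, in uniformly random order.

A *link* from a crowd $C$ to another crowd $C'$ is traffic of total weight $y$ with a random ranking. The ranking starts with a passage through $C$ of rate $\sqrt{\ell/y}$ and continues independently in one of two ways:

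- In a *plain link*, a passage through $C'$ of rate $\sqrt{\ell/y}$ follows.
- In a *ferry link*, one relay used nowhere else follows, and then a passage through $C'$ of rate $\sqrt{\ell/(qy)}$.

The *load* $\varphi_e$ of a passage $e$ is $y$ times the probability that no relay ranked before the passage is active. Its *nominal load* $\nu_e$ is $qy$ if it follows a ferry, and $y$ otherwise. Its rate $\lambda_e$ thus satisfies $\lambda_e^2\nu_e=\ell$ and $\lambda_e\nu_e\le\sqrt{\ell y}$.

Each crowd will have $d\in\{1,2,3\}$ passages and a *bias* $b=O(1)$. Every member receives private traffic $a+\ell b\delta-\sum_e\lambda_e\nu_e$, which is positive for small $\delta$. The expected reward of member $i$ is then
$$R_i=a+\ell b\delta+\sum_e\lambda_e(\varphi_eJ_{e,i}-\nu_e),\qquad J_{e,i}=\int_0^1\prod_{j\ne i}(1-t\lambda_ep_j)\,dt,\tag{10}$$
where $e$ runs over the passages of the crowd and $j$ over its members.

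**Proposition 3.** *Consider a crowd in a $\delta^2$-equilibrium.*

*(i) If $\varphi_e\le\nu_e+O(\delta)$ for all its passages, then $z=O(\delta)$.*

*(ii) If $\varphi_e=\nu_e+O(\delta)$ for all its passages, then*
$$z=\frac2dI_++O(\delta^2),\qquad\text{where } I=b\delta+\frac1\ell\sum_e\lambda_e(\varphi_e-\nu_e).$$

**Proof:** (i) By (10),
$$R_i\le a+O(\delta)-\sum_e\lambda_e\nu_e(1-J_{e,i}).$$
Hence $p_i\le K(x_i-a)_+=O(\delta)$ for every member. If $z>0$, pick $i$ with $p_i>0$. Then $R_i\ge a-\delta^2$, so $1-J_{e,i}=O(\delta)$. On the other hand,
$$1-J_{e,i}\ge\int_0^1\bigl(1-e^{-t\lambda_e(z-p_i)}\bigr)dt\ge\tfrac14\min\{1,\lambda_e(z-p_i)\}.$$
Thus $z=O(\delta)$.

(ii) By (i), $J_{e,i}=1-\lambda_e(z-p_i)/2+O(\delta^2)$. So (10) becomes
$$R_i=a+\ell\Bigl(I-\frac d2z+\frac d2p_i\Bigr)+O(\delta^2).\tag{11}$$
For small $\delta$ we have $z<1$, so some member $j$ has $p_j<1/n\le F(a+\delta^2)$. For this member $R_j\le a+2\delta^2$, and (11) gives
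$$I-\tfrac d2z\le O(\delta^2).\tag{12}$$
This proves the claim if $z=0$.

By (11) and (12), every member satisfies $p_i\le\frac{K\ell d}2p_i+O(\delta^2)$. Since $K\ell d/2\le1/2$, we get $p_i=O(\delta^2)$. If $z>0$, some member has $R_i\ge a-\delta^2$, and (11) gives $I-\frac d2z\ge-O(\delta^2)$. With (12) and $z\ge0$, this proves the claim. ∎

**Proof of Theorem 3:** *Effect of a link.* Suppose the first crowd of a link has activity $z=O(\delta)$. The first passage has load $y$, so it contributes nothing to that crowd's $I$. The traffic left after it is
$$\varphi=y\prod_j\bigl(1-\sqrt{\ell/y}\,p_j\bigr)=y-\sqrt{\ell y}\,z+O(\delta^2).$$
A plain link therefore contributes $-z+O(\delta^2)$ to the quantity $I$ of its second crowd.

In a ferry link, the ferry's threshold is $\varphi+O(\delta^2)$. By (1), the load of the last passage is
$$h(\varphi)+O(\delta^2)=qy+\gamma\sqrt{q\ell y}\,z+o(\delta).$$
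So a ferry link contributes $\gamma z+o(\delta)$.

*The network.* Given a circuit of total degree at most $3$, form a graph with a label $t_{uv}$ on each arc. For a NOT or NOR gate, join each input to the output with label $1/4$. For a PURIFY gate with input $u$ and outputs $v,w$, add nodes $v',w'$ and paths $u\to v'\to v$ and $u\to w'\to w$. Label $u\to w'$ with $1/2$ and the other three arcs with $1/4$. Each node $v$ has total degree $d_v\le3$.

Represent node $v$ by a crowd $C_v$ with bias $d_v/2$. Represent arc $u\to v$ by $L$ new crowds $D_1,\dots,D_L$, joined by ferry links $C_u\to D_1\to\dots\to D_L$ and a plain link $D_L\to C_v$. The crowd $D_1$ has bias $-\gamma t_{uv}$, and the other new crowds have bias $0$. Each $D_j$ has two passages.

*Its equilibria.* Take any $\delta^2$-equilibrium, and let $z_v$ be the activity of $C_v$. Every passage through $C_v$ has load at most its nominal load $y$, so $z_v=O(\delta)$ by Proposition 3(i).

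Apply Proposition 3(ii) to $D_1,\dots,D_L$ in turn. The activity of $D_L$ is $\gamma^L(z_u-t_{uv}\delta)_++o(\delta)$. Apply it once more to $C_v$. With $s_v=z_v/\delta$, we obtain
$$s_v=\Bigl(1-\frac{2\gamma^L}{d_v}\sum_{u\to v}(s_u-t_{uv})_+\Bigr)_++o(1).\tag{13}$$
This remains true if each $s_v$ is replaced by an approximation within $\delta$. Fix $\delta$ so that the error in (13) is at most $1/8$ for all such approximations.

*Decoding.* Give node $v$ the value $0$ if $s_v\le1/8$, the value $1$ if $s_v\ge7/8$, and $\bot$ otherwise. Since $2\gamma^L/d_v\ge4$, equation (13) implies:

- if $s_u\le t_{uv}$ on every incoming arc, then $v$ has value $1$;
- if $s_u\ge t_{uv}+1/4$ on some incoming arc, then $v$ has value $0$.

The NOT and NOR rules follow. A PURIFY gate inverts an input bit twice on each path, so it copies that bit. For an arbitrary input, either $s_u\ge1/2$, giving $v'=0$ and $v=1$, or $s_u\le1/2$, giving $w'=1$ and $w=0$. The decoded assignment therefore solves the circuit.

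*Size and precision.* The numbers $\delta,n,L$ depend only on $F$. Each link thus has boundedly many rankings, each relay occurs in boundedly many rankings, and the total weight is linear in the circuit size. The weights of nonempty rankings come from a finite set depending only on $F$.

Replace these weights by rationals close enough that every $R_i$ changes uniformly by at most $\delta^2/2$. Take a rational $\varepsilon\in(0,\delta^2/2]$. An $\varepsilon$-equilibrium of the rounded network is then a $\delta^2$-equilibrium of the original one. Its thresholds are bounded by a constant, so a fixed finite table of approximate values of $F$ suffices for decoding. ∎

## V. Distributed reinforcement learning algorithm

Relay $i$ keeps a perception $x_i^k\in[0,M]$ of its reward when active, where $M\ge\max_i\rho_i$. Rankings are drawn afresh in each round, and relays randomize independently. An active relay observes its total reward $\tilde R_i^k\in[0,\rho_i]$. A silent relay leaves its perception unchanged.

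**Rule 1 (logit curves).** Relay $i$ is active with probability $F_i(x_i^k)$. If active, it sets
$$x_i^{k+1}=x_i^k+\eta_k(\tilde R_i^k-x_i^k),$$
where $\eta_k\in(0,1]$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. This is the algorithm of [1] run on realized payoffs, with zero payoff for silence. In the notation of [1], $x_i=x_{iT}+c_i$ and $x_{iS}=0$.

**Rule 2 (regular curves).** A regular curve vanishes near zero, so some exploration is needed. Relay $i$ is active with probability $\pi_i^k=k^{-1/2}+(1-k^{-1/2})F_i(x_i^k)$. If active, it sets
$$x_i^{k+1}=x_i^k+\frac1{k\pi_i^k}(\tilde R_i^k-x_i^k).$$
When costs are redrawn each round, the relay is active if it explores or if its current cost is below its perception.

Both rules keep perceptions in $[0,M]$. Neither uses any knowledge of the other relays or of the mobility.

### A. Convergence of the learning process

We use the following form of the Robbins–Siegmund theorem [15]. Let $V_k,Y_k\ge0$ be adapted, with $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-Y_k+b_k$ for summable constants $b_k\ge0$. Then almost surely $V_k$ converges and $\sum Y_k<\infty$.

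**Theorem 4.** *Suppose every $F_i$ satisfies Condition H. If all curves are logit and the relays use Rule 1, or all are regular and the relays use Rule 2, then $x^k\to x^*$ almost surely from every initial point.*

**Proof:** Take the functions $f_i$ of Theorem 1. For Rule 1, set
$$V(x)=\sum_i\int_{x_i^*}^{x_i}\frac{f_i(s)}{F_i(s)}\,ds.$$
The increment of $x_i^k$ has conditional mean $\eta_kF_i(x_i^k)(R_i(x^k)-x_i^k)$ and second moment $O(\eta_k^2)$.

For Rule 2, set $V(x)=\sum_i\int_{x_i^*}^{x_i}f_i(s)\,ds$ and $\eta_k=1/k$. Exploration changes each activation probability by at most $k^{-1/2}$. The increment therefore has conditional mean $\eta_k(R_i(x^k)-x_i^k)+O(k^{-3/2})$. Its second moment is at most $M^2/(k^2\pi_i^k)=O(k^{-3/2})$.

In both cases $V$ has a Lipschitz gradient, $V(x^*)=0$ and $V(x)\ge\|x-x^*\|_4^4$. Taylor's formula and (8) give
$$\mathbb E[V(x^{k+1})\mid\mathcal F_k]\le V(x^k)-\eta_k\|x^k-x^*\|_4^4+b_k,\qquad \sum_kb_k<\infty.$$
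Hence, almost surely, $V(x^k)$ converges and $\sum_k\eta_k\|x^k-x^*\|_4^4<\infty$. Since $\sum\eta_k=\infty$, a subsequence tends to $x^*$. The limit of $V(x^k)$ is therefore zero, and $x^k\to x^*$. ∎

### B. Approximate equilibrium in polynomial time

**Theorem 5.** *Let $F$ be regular, satisfy Condition H, and be computable to any requested precision in polynomial time. Then $\mathrm{EQ}(F)$ can be solved in time polynomial in the input length and $1/\varepsilon$.*

**Proof:** Fix $a>0$ with $F(a)=0$, take $M=\max(n_s,a)$, and use the function $V$ of Rule 2. By (4) and (9), the $f_i$ and their Lipschitz constants are bounded by a polynomial in $N$ and $n_s$.

For $\eta\in(0,1)$, iterate $x^{k+1}=x^k+\eta(R(x^k)-x^k)$ inside $[0,M]^N$, with rounding error at most $\eta^2$ per coordinate. By (8), there is $B$ polynomial in $N$ and $n_s$ such that
$$0\le V\le B,\qquad V(x^{k+1})\le V(x^k)-\eta\|x^k-x^*\|_4^4+B\eta^2.$$
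One of the first $\lceil\eta^{-2}\rceil$ iterates therefore satisfies $\|x^k-x^*\|_4^4\le2B\eta$.

If $K$ is a Lipschitz constant of $F$, then $R$ is $n_sNK$-Lipschitz in the maximum norm. So this iterate is an $\varepsilon/2$-equilibrium for some $1/\eta$ polynomial in $N$, $n_s$ and $1/\varepsilon$. Compute each residual $\|x^k-R(x^k)\|_\infty$ within $\varepsilon/4$ and return the iterate with the smallest computed value. ∎

## VI. Applications

**Corollary 1 (spread of the costs).** *Let $0<a<b<4a$. For every regular $F$ supported in $[a,b]$, some network has several equilibria, and $\mathrm{EQ}(F)$ is PPAD-hard at some constant accuracy. On $[a,4a]$, exactly one regular distribution gives uniqueness in every network, namely*
$$F_a(x)=4\sqrt{a/x}\,\bigl(1-\sqrt{a/x}\bigr),\qquad a\le x\le4a.$$

**Proof:** We have $\Phi(a)=2\sqrt a$ and $\Phi(b)=\sqrt b$, so Condition H requires $b\ge4a$. For $b=4a$ it holds exactly when $\Phi$ is constant on $[a,4a]$, which means $F=F_a$. Apply Theorems 1–3. ∎

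This also gives a design rule for known costs. A relay with cost $c_i>0$ may adopt $F_{c_i/2}$ as its response curve, and Rule 2 then converges in every network. At the limit, a relay that is sometimes active expects a reward above $c_i/2$. A relay that is sometimes silent would expect less than $2c_i$. By Theorem 2, no response curve that enforces a factor smaller than $2$ on both sides gives uniqueness in every network.

By Proposition 1, Condition H amounts to $h'\ge-\sqrt Q$ wherever $h'$ exists and $Q>0$. For standard families with $a>0$, this gives:

| Cost distribution | $h'$ on the support | Condition H holds |
|---|---|---|
| Uniform on $[a,b]$ | $(b-2x)/(b-a)$ | never |
| Pareto, $Q=(a/x)^\alpha$ for $x\ge a$ | $(1-\alpha)Q$ | iff $\alpha\le2$ |
| Shifted exponential, $Q=e^{-(x-a)/\sigma}$ for $x\ge a$ | $(1-x/\sigma)Q$ | iff $a/\sigma\le3-\ln4$ |

The last constant is $\min_{t\ge0}(1+e^{t/2}-t)$.

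**Corollary 2 (logit learning).** *A logit curve with cost $c$ satisfies Condition H if and only if $\beta c\le9/2-\ln8$. If this holds for every relay, Rule 1 converges almost surely to the unique logit equilibrium, for all rewards and all mobility patterns.*

**Proof:** Here $h'=Q(1-\beta xF)$. With $s=\sqrt{Q(x)}$, Condition H reads $\beta x\le1/(s(1-s))$. Since $\beta x=\beta c+\ln((1-s^2)/s^2)$, it becomes
$$\beta c\le\frac1{s(1-s)}-\ln\frac{1-s^2}{s^2}.$$
The right side has derivative $(3s-1)/(s^2(1-s)^2(1+s))$. Its minimum is $9/2-\ln8$, at $s=1/3$, which corresponds to $x=c+(\ln8)/\beta>0$. Theorems 1 and 4 give the rest. ∎

To compare with [1], note that one of $\Psi$ identical active relays wins with probability at most $1/\Psi$. The break-even reward of [1] thus satisfies $n_sr\ge\Psi c$. Corollary 2 enlarges the range $\beta<1/(n_sr)$ by a factor of at least $2.42\,\Psi$.

## VII. Discussion of assumptions, limitations and future work

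**Mobility pattern:** The multiplicity in Theorem 2 needs only one source and independent delivery times. The hard instances of Theorem 3 use many sources. We do not settle the complexity of the single-source independent case.

**Energy cost:** Both lower bounds use relays that are silent below a positive expected reward. We do not classify distributions whose support reaches zero. For the same reason, Theorem 2 shows that $9/2-\ln8$ cannot be exceeded by a logit ferry among regular relays without risking multiplicity, but we do not claim that this constant is optimal when all relays are logit.

**Routing and rewards:** Rankings must not depend on activation, which holds for two-hop routing but generally fails for epidemic routing. As in [1], a reward may depend on the relay but not on the source.

## VIII. Conclusion

For two-hop routing and independent costs with a regular distribution, Condition H decides whether the first-to-deliver mechanism extends to arbitrary mobility. When it holds, the rewards select one operating point and the relays learn it. When it fails, one ferry can create several operating points, and in general networks even approximating one is PPAD-hard. In particular, a guarantee for all mobility patterns requires the costs to range over a factor of at least four.

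## References

[1] W. Chahin, H. B. A. Sidi, R. El-Azouzi, F. De Pellegrini and J. Walrand. Incentive mechanisms based on minority game in heterogeneous DTNs. arXiv:1207.6760, 2012.

[2] R. El-Azouzi, A. El Ouadrhiri, B. Prabhu, D. Menasché and O. Brun. Incentive-rewarding mechanisms to stimulate participation in heterogeneous DTNs. arXiv:1704.02948, 2017.

[3] G. Tan and O. Yilankaya. Equilibria in second price auctions with participation costs. *Journal of Economic Theory* 130, 2006.

[4] J.-A. Espín-Sánchez, Á. Parra and Y. Wang. Equilibrium uniqueness in entry games with private information. *RAND Journal of Economics* 54:512–540, 2023.

[5] S. Fish, Y. A. Gonczarowski and S. Hart. Stable menus of public goods: a matching problem. arXiv:2402.11370, 2024.

[6] R. Cominetti, E. Melo and S. Sorin. A payoff-based learning procedure and its application to traffic games. *Games and Economic Behavior* 70, 2010.

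[7] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[8] D. S. Leslie and E. J. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization* 44, 2005.

[9] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[10] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[11] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[12] C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.

[13] M. Hajiaghayi and M. Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.

[14] W. Zhao, M. Ammar and E. Zegura. A message ferrying approach for data delivery in sparse mobile ad hoc networks. *MobiHoc*, 2004.

[15] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.
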